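\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{mydef}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EV}{\mathbf{E}_V}
\newcommand{\EE}{\mathbf{E}_E}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\De}{\mathrm{d}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\inte}{int}

\title{Measure-valued splines from samples: a selection principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite family of probability measures may be interpolated by infinitely many measure-valued splines. We ask which one is obtained when the spline is computed from $n$ independent samples of each measure. The data are $N+1$ snapshots of a freely moving beam in $\R^d$, with compact convex supports in non-degenerate position and a continuous positive density on the lines which meet them all. If $(N-1)d>2N$, we prove that the empirical spline converges to one deterministic spline, which we identify through a linear program on a Poisson hypertree, and we find the exact asymptotics of its energy. For seven equally spaced snapshots the condition is sharp: there is a deterministic limit if and only if $d\geq3$.
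\end{abstract}

\maketitle

\section{Introduction}
Let probability distributions $\rho_0,\ldots,\rho_N$ on $\R^d$ describe a population at times $0=t_0<\ldots<t_N=1$. Chen, Conforti and Georgiou \cite{CCG}, and independently Benamou, Gallou\"et and Vialard \cite{BGV}, proposed to interpolate them by a random path of least mean-squared acceleration. The flow of marginals of such a path is a \emph{measure-valued spline}. One of the applications put forward in \cite{CCG} is to estimate the spread of a particle beam between observations, and the uniqueness of the spline is left open there.

Uniqueness fails in this very application. If the particles move freely, then every distribution of straight lines with the right $N+1$ projections is optimal. In practice, however, one has $n$ sampled positions at each time, and the spline is computed from the empirical measures. Stability of optimal transport only says that the result is close to the \emph{set} of splines. The question which matters to a user is therefore whether two large independent experiments produce the same curve.

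We answer this for a class of beams with compact convex supports and positive phase-space density (Definition \ref{def:beam}). If
\begin{equation}\label{eq:dim}
(N-1)d>2N,
\end{equation}
for instance if $d\geq3$ and $N\geq4$, then sampling restores uniqueness. The empirical spline converges in probability to one particular spline, which depends only on the data $(t_i,\rho_i)$, and its energy is asymptotic to $\Lambda n^{-2N/((N-1)d)}$. Both the limit and $\Lambda$ are given by a linear program on a random infinite hypertree. In low dimension the answer can be the opposite. For seven equally spaced times and $d\leq2$, the empirical spline has no deterministic limit, whichever beam of the class is observed.

Non-unique and high-dimensional solutions of multimarginal problems were studied by Pass \cite{Pass}. For splines, Chewi et al.\ \cite{Chewi} pointed out that every coupling of two measures is optimal, and that solutions need not be induced by maps even for Gaussian data. The selection of an optimal plan has been studied mostly under vanishing entropic regularization; see \cite{NPPT,Gwozdz} for recent positive and negative results. Here the problem is not regularized.

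Closest to our method is the theory of random assignment, in which the cavity method of M\'ezard and Parisi \cite{MP} was made rigorous by Aldous \cite{Aldous}. Uniqueness of optimal matchings on general weighted Galton--Watson trees is proved in \cite{ELMP}, and a local limit theory for load balancing on hypergraphs is given in \cite{DA}. From this literature we take the passage to a limiting tree and the recursion along its branches. The uniqueness proofs of \cite{Aldous,ELMP} concern pairs, for which the recursion involves one number per branch. With three or more indices that recursion is predicted to fail \cite{MMR}. Our problem is a fractional multi-index one, and each branch carries a whole function. The main new step is a uniqueness argument in this setting: a disagreement between two solutions is passed up the tree by the maps $y\mapsto1-y$ and $y\mapsto1-2y$ until it violates complementary slackness.

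\subsubsection*{Organization of the paper}
Section \ref{sec:form} describes the data and Section \ref{sec:limit} states the results. Section \ref{sec:cavity} introduces a regularized problem and the two propositions on which the convergence rests. Proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:low} treats dimensions one and two.

\subsubsection*{Notation}
We assume $N\geq2$ and set
\[ k=N+1,\qquad q=(N-1)d/2,\qquad r=r_n=n^{-N/(2q)}, \]
so that \eqref{eq:dim} reads $q>N$. Points observed at time $t_i$ form \emph{layer} $i$, and a \emph{tuple} $\bx=(x_0,\ldots,x_N)$ has one point in each layer. Measures are identified with their densities. Constants $C$ depend on the data and may change from line to line. We write $o_P$, $O_P$ for orders in probability, and ``w.h.p.'' for ``with probability tending to one''.

\section{Problem formulation}\label{sec:form}
\subsection{Interpolating splines}
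Let $S_t(\bx)$ be the natural cubic spline through the points $(t_i,x_i)$, and let $\cC(\bx)=\int_0^1|\partial_{tt}S_t(\bx)|^2\De t$. By \cite[Theorem 3.1]{CCG}, the measure-valued splines are the curves $(S_t)_\#\pi$, where $\pi$ attains
\begin{equation}\label{eq:mot}
\cE(\rho)=\min\Big\{\int\cC\,\De\pi:\ \pi\text{ has marginals }\rho_0,\ldots,\rho_N\Big\}.
\end{equation}
The cost $\cC$ is a non-negative quadratic form, and its kernel is the space of lines
\[ M=\{z=(x+t_iv)_{i=0,\ldots,N}:\ x,v\in\R^d\}. \]
Any two components $z_i,z_j$ are coordinates on $M$. We decompose $\bx=z+w$ with $z\in M$ and $w\in M^\perp$. Lebesgue measures are normalized so that $\De\bx=\De z\,\De w$ and $\{w:\cC(w)\leq c\}$ has measure $c^q$.

\subsection{Free beams}
\begin{mydef}\label{def:beam}
The data form a \emph{free beam} if there are compact convex sets $K_i\subset\R^d$ with non-empty interior such that
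\begin{enumerate}[label=(\roman*)]
\item for every $i$ and $x\in K_i$ there is $z\in M$ with $z_i=x$ and $z_j\in\inte K_j$ for all $j\neq i$;
\item the $\rho_i$ are the marginals of a probability density $f_0$ which is continuous and strictly positive on $D=M\cap\prod_jK_j$, and zero elsewhere.
\end{enumerate}
\end{mydef}
For example, (i) holds for $K_i=(1+t_i^2)^{1/2}K$ with $K=-K$ a convex body: take $z_j=x(1+t_it_j)/(1+t_i^2)$. \emph{From now on the data form a free beam.}

Let $Af=(A_if)_i$ denote the marginals of a density $f$ on $D$. By (i) and compactness, $A_i1$ is bounded below on $K_i$. Since the boundaries of the $K_j$ are negligible, $\rho_i$ is continuous and strictly positive on $K_i$. We have $\cE(\rho)=0$, and the set $\cS$ of minimizers in \eqref{eq:mot} consists of all measures on $D$ with marginals $\rho_i$.

This set is infinite dimensional. Indeed, writing $x^1,v^1$ for first coordinates, put
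\begin{equation}\label{eq:L}
\cL=\prod_{i=0}^N(\partial_{v^1}-t_i\partial_{x^1}),\qquad\text{so that}\quad\cL[\phi(x+tv)]=\prod_i(t-t_i)\,(\partial_1^k\phi)(x+tv).
\end{equation}
If $\zeta\in C_c^\infty(\inte D)$ is small in $C^k$, non-negative and non-zero, then $f_0\pm\cL\zeta\in\cS$. The two corresponding splines differ at every time other than the $t_i$.

The marginals of a distribution of lines obey finitely many constraints, a discrete form of the moment conditions of tomography. For functions $\psi=(\psi_i)$ write $\Psi(\bx)=\sum_i\psi_i(x_i)$. Let $\cN$ be the space of $\psi\in\prod_iL^2(K_i)$ with $\Psi=0$ a.e.\ on $D$. The \emph{defect} of a family of measures $\sigma=(\sigma_i)$ is the linear form
\[ \df\sigma(\psi)=\sum_i\int\psi_i\,\De\sigma_i,\qquad\psi\in\cN. \]

\begin{lemma}\label{lem:fred}
The elements of $\cN$ are polynomials of degree at most $N-1$. If $b\in\prod_iL^\infty(K_i)$ and $\df b=0$, then $b=Af$ for some $f$ with $\|f\|_\infty\leq C\|b\|_\infty$.
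\end{lemma}

\subsection{Empirical splines}
Draw $n$ points from each $\rho_i$, all $kn$ points being independent, and let $\mu^n_i$ be the empirical measures. We write $\cE_n=\cE(\mu^n)$ and let $\pi_n$ be any measurable choice of minimizer. The \emph{empirical spline} is $\rho^n_t=(S_t)_\#\pi_n$.

\section{The limit of empirical splines}\label{sec:limit}
\subsection{A linear program on a hypertree}
A sample point belongs to a bounded expected number of tuples of cost $O(r^2)$. The following tree describes how these tuples are linked. Put
\[ g(z)=\prod_i\rho_i(z_i),\qquad\lambda=g(z)\,\De z\,\De w\quad\text{on }D\times M^\perp, \]
and disintegrate $\lambda=\int\lambda_{i,x}\,\rho_i(\De x)$ with $\lambda_{i,x}$ carried by $\{z_i=x\}$. A vertex of \emph{type} $\tau=(i,x)$ has child edges whose marks $(z,w)$ form a Poisson process of intensity $\lambda_{i,x}$. Such an edge $e$ has cost $c_e=\cC(w)$. It contains the parent and $N$ new vertices, of types $(j,z_j)$ for $j\neq i$, which reproduce independently by the same rule.

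Let $\EV$ denote integration over the tree grown from a root $o$ whose type is distributed by $\nu=\sum_i\delta_i\otimes\rho_i$, a measure of mass $k$. Let $\EE$ denote integration over a root edge distributed by $\lambda$, with independent trees grown from its $k$ vertices. Mecke's formula \cite{LP} gives
\begin{equation}\label{eq:mecke}
\EV\sum_{e\ni o}F(o,e)=\EE\sum_{v\in e}F(v,e)
\end{equation}
for non-negative functions $F$ of the tree and of an incident pair. A \emph{fractional perfect matching} is a measurable function $Y\geq0$ of the edge-rooted tree with $\sum_{e\ni o}Y_e=1$ almost surely. Then $\EE Y=1$, and $Y$ defines a density $f_Y\in\cS$ by $\int hf_Y\,\De z=\EE[h(z)Y]$. Consider
\begin{equation}\label{eq:tree}
\Lambda=\inf\{\EE[cY]:\ Y\text{ is a fractional perfect matching}\}.
\end{equation}

\begin{theorem}\label{thm:tree}
For a free beam with $(N-1)d>2N$, the infimum \eqref{eq:tree} is attained and $0<\Lambda<\infty$. All minimizers $Y$ have the same density $f_Y=f^*$, and $f^*>0$ almost everywhere on $D$.
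\end{theorem}

\subsection{Selection by sampling}
\begin{theorem}\label{thm:main}
For a free beam with $(N-1)d>2N$, the following limits hold in probability:
\[ n^{\frac{2N}{(N-1)d}}\,\cE_n\to\Lambda,\qquad W_2(\pi_n,f^*\De z)\to0,\qquad\sup_{t\in[0,1]}W_2(\rho^n_t,\rho^*_t)\to0, \]
where $\rho^*_t=(S_t)_\#(f^*\De z)$.
\end{theorem}
The selected plan is thus spread over all the admissible lines. It does not depend on the density $f_0$ which produced the snapshots.

\begin{theorem}\label{thm:low}
Let $N=6$, $t_i=i/6$ and $d\leq2$. For every free beam, no subsequence of $(\rho^n_t)_{t\in[0,1]}$ converges in probability to a deterministic curve.
\end{theorem}
For $N=6$, condition \eqref{eq:dim} is $d\geq3$, so for these times the two theorems cover every dimension. We do not treat the other cases in which \eqref{eq:dim} fails, nor data with unbounded support, such as Gaussians.

\section{A cavity formulation}\label{sec:cavity}
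In this section, and in the proofs of its statements, $q>N$.

\subsection{The regularized problem}
Fix $\eta\in(0,1]$ and a continuous $h:M\to[0,1]$. Let $G_n$ be the hypergraph on the sample whose edges are the tuples $\bx=z+rw$, with marks $(z,w)$ and cost $c=\cC(w)$. In $G_n$ and in the tree, only edges with $c\leq k/\eta$ are used to define degrees, neighborhoods and the equations below. Choose $R=R(\eta)\geq2$ such that, for every type of the root,
\begin{equation}\label{eq:R}
\E[(1+\deg o)\mathbf 1_{\deg o\geq R/2}]\leq\eta^2.
\end{equation}
Put $\ell_v=\eta\max(1,\deg v/R)$ and $u(e)=\sum_{v\in e}u_v$. The regularized optimality conditions are
\begin{equation}\label{eq:kkt}
\ell_vu_v+\sum_{e\ni v}X_e=1,\qquad X_e=\eta^{-1}\big(u(e)-c_e-h(z_e)\big)_+.
\end{equation}
Any solution satisfies $u_v\leq1/\eta$, so the second formula gives $X_e=0$ on the discarded edges. Also $u_v\geq-N/\eta$, since otherwise all $X_e$ at $v$ vanish and $u_v=1/\ell_v$. Finally $X_e\leq1$, since an edge with $X_e>0$ contains a vertex with $u_v>0$.

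\begin{lemma}\label{lem:local}
System \eqref{eq:kkt} has a unique solution on $G_n$. On the tree it has a unique solution which is a function of the rooted tree. Mark both graphs with these solutions. If $\Phi$ is a continuous function of a marked neighborhood of fixed radius and $|\Phi|\leq C(1+\deg)$, then $n^{-1}\sum_v\Phi(G_n,v)\to\EV\Phi$ in probability.
\end{lemma}

We write $X^{\eta,h}$ for the solution on the tree. Multiplying \eqref{eq:kkt} by $u_o$ and using \eqref{eq:mecke}, we get
\begin{equation}\label{eq:value}
\Lambda_\eta(h):=\EV\big[u_o-\tfrac12\ell_ou_o^2\big]-\tfrac\eta2\EE X^2=\EE\big[(c+h)X+\tfrac\eta2X^2\big]+\tfrac12\EV[\ell_ou_o^2].
\end{equation}
For every edge and every $Y_e\geq0$ we have $(c_e+h)Y_e+\frac\eta2Y_e^2\geq u(e)Y_e-\frac\eta2X_e^2$. Summing this for a fractional perfect matching $Y$, and on $G_n$ for $Y_e=n\pi_n(\{e\})$, gives
\begin{equation}\label{eq:lower}
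\EE[(c+h)Y]\geq\Lambda_\eta(h)-\eta,\qquad r^{-2}\cE_n+\int h(z)\,\De\pi_n\geq\Lambda_\eta(h)-\eta-o_P(1).
\end{equation}
Using it with $h=0$ and $Y=X^{\eta,h}$, together with $2uu'\leq u^2+u'^2$, gives
\begin{equation}\label{eq:concave}
\Lambda_\eta(h)\geq\Lambda_\eta(0)+\EE[hX^{\eta,h}].
\end{equation}

\subsection{Messages}
Let $\cT_v$ be the tree of descendants of $v$. In the next lemma, $U_v(y)$ is the value of $u_v$ when the parent edge supplies mass $y$ to $v$.

\begin{lemma}\label{lem:mess}
To each vertex $v$ one can attach a decreasing Lipschitz bijection $U_v:\R\to\R$, determined by $\cT_v$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For a child edge $e$ of $v$ and $y\geq0$, set
\[ T_e(y)=c_e+h(z_e)+\eta y-\sum_{v'\in e\setminus v}U_{v'}(y). \]
Let $y_e$ be the inverse of $T_e$, extended by $0$ below $T_e(0)$. Then
\begin{equation}\label{eq:rec}
U_v^{-1}(u)=1-\ell_vu-\sum_ey_e(u),
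\end{equation}
where the sum is over child edges and the degree in $\ell_v$ counts one parent edge.
\item At a root edge with messages $U_0,\ldots,U_N$, the values of $u$ are $U_j(X)$. Hence, for $y>0$, we have $X\geq y$ if and only if $\sum_jU_j(y)\geq c+h+\eta y$.
\item At a root vertex, $X_e=y_e(u_o)$ and $|U_o(0)|\leq N/\eta$. If $\deg o\leq R-1$, then $U_o(0)=u_o$.
\end{enumerate}
\end{lemma}

\subsection{Completion and stability}
Give each sample point unit mass. A \emph{partial plan} is a measure on tuples which uses at most the mass available at each point. The unused mass is its \emph{remainder} $\sigma$, and it has the same total $|\sigma|$ in every layer.

\begin{prop}\label{prop:abs}
There is $\beta>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that for every $\delta\in(0,1]$ one can find $n_0=(1-\delta)n+o(\sqrt n)$ with the following property. Suppose that a partial plan on the first $n_0$ points of each layer, depending only on these points, has remainder $\sigma$ with
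\[ |\sigma|\leq\beta\delta n/3\quad\text{w.h.p.},\qquad\df\sigma=o_P(nr). \]
Then, with probability at least $1-\varepsilon-o(1)$, it can be completed to a plan of the whole sample at an additional total cost at most $C_\varepsilon\delta^{1-N/q}nr^2$.
\end{prop}

Taking $\delta=1$ and the empty plan gives $\cE_n=O_P(r^2)$. By \eqref{eq:lower}, $\Lambda_\eta(h)\leq C$. Hence \eqref{eq:value}, \eqref{eq:R} and the Cauchy--Schwarz inequality give, uniformly in $\eta$ and $h$,
\begin{equation}\label{eq:apriori}
\EE[(1+c)X]+\EV[\ell_ou_o^2]\leq C,\qquad\EV\Big|1-\sum_{e\ni o}X_e\Big|\leq C\sqrt\eta.
\end{equation}

Strong convexity controls the effect of $h$ only when $\|h\|_\infty\ll\eta$. The selection principle needs the opposite regime, which the next result provides.

\begin{prop}\label{prop:stab}
We have $\EE|X^{\eta,h}-X^{\eta,0}|\to0$ as $\eta+\|h\|_\infty\to0$.
\end{prop}

\section{Proofs}\label{sec:proofs}

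\begin{proof}[Proof of Theorems \ref{thm:tree} and \ref{thm:main}]
\emph{The energy.} Fix $\varepsilon$, then $\delta<1$, then $\eta$. Solve \eqref{eq:kkt} with $h=0$ on $G_{n_0}$. Let $L_v=\sum_{e\ni v}X_e$ and $\tilde X_e=X_e/\max(1,\max_{v\in e}L_v)$. Then $\tilde X$ is a partial plan, with $|\sigma|\leq2\sum_v|L_v-1|$. By Lemma \ref{lem:local} and \eqref{eq:apriori}, w.h.p.\ $|\sigma|\leq C\sqrt\eta\,n\leq\beta\delta n/3$ if $\eta$ is small. For $\psi\in\cN$, the polynomial $\Psi$ vanishes on $M$, so
\[ \df\sigma(\psi)=O_P(\sqrt n)-r_{n_0}\sum_e\tilde X_e\langle\nabla\Psi(z_e),w_e\rangle+O(nr^2). \]
The sum divided by $n_0$ tends to $\EE[\tilde X\langle\nabla\Psi(z),w\rangle]$, which vanishes by the symmetry $w\mapsto-w$ of the root edge. Since $q>N$ we have $\sqrt n=o(nr)$. Thus Proposition \ref{prop:abs} applies, and by \eqref{eq:value}
\[ r^{-2}\cE_n\leq\Lambda_\eta(0)+C_\varepsilon\delta^{1-N/q}+o_P(1) \]
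with probability at least $1-\varepsilon-o(1)$. Comparing with \eqref{eq:lower}, we see that $\Lambda_\eta(0)$ has a limit $\Lambda_0$ as $\eta\to0$, and that $r^{-2}\cE_n\to\Lambda_0$ in probability.

By \eqref{eq:apriori} and $X\leq1$, the functions $X^{\eta,0}$ converge weakly in $L^1(\EE)$, along some sequence $\eta\to0$, to a fractional perfect matching $X^*$ of cost at most $\Lambda_0$. By \eqref{eq:lower}, $X^*$ is a minimizer and $\Lambda=\Lambda_0$. Since $c>0$ a.e., $\Lambda>0$.

\emph{The selected plan.} Let $h:M\to[0,1]$ be continuous and put $\epsilon=(\eta+|\Lambda_\eta(0)-\Lambda|)^{1/2}$. Apply \eqref{eq:lower} and \eqref{eq:concave} to $\epsilon h$ and divide by $\epsilon$. For any minimizer $Y$ we obtain
\[ \EE[hY]\geq\EE[hX^{\eta,\epsilon h}]-\epsilon,\qquad\int h(z)\,\De\pi_n\geq\EE[hX^{\eta,\epsilon h}]-\epsilon-o_P(1). \]
By Proposition \ref{prop:stab}, $\EE[hX^{\eta,\epsilon h}]\to\EE[hX^*]$ along our sequence. Replacing $h$ by $1-h$ gives the opposite inequalities. Hence $f_Y=f_{X^*}=:f^*$, and $\int h(z)\,\De\pi_n\to\int hf^*$ in probability. The supports are bounded and $\int\cC\,\De\pi_n\to0$, so $W_2(\pi_n,f^*\De z)\to0$. The convergence of the curves follows because the $S_t$ are uniformly Lipschitz. The positivity of $f^*$ is shown in Step 3 of the proof of Proposition \ref{prop:stab}.
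\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fred}]
Fix $i$. For each $j\neq i$ there is a vector of $M$ whose $j$-th component is zero and whose $i$-th component is arbitrary. Differentiate $\Psi=0$ along $N$ such vectors. All distributional derivatives of order $N$ of $\psi_i$ then vanish on the projection of $\inte D$, which is $\inte K_i$.

On $\prod_iL^2(K_i)$ we have $A^*\psi=\Psi|_D$. Thus $AA^*$ is multiplication by $(A_i1)_i$, which is bounded below, plus an integral operator $\mathcal K$ with bounded kernel. It is therefore a self-adjoint Fredholm operator with kernel $\cN$. If $\df b=0$, solve $AA^*\psi=b$ with $\|\psi\|_2\leq C\|b\|_2$. Then $\psi_i=(b-\mathcal K\psi)_i/A_i1$ is bounded by $C\|b\|_\infty$, and we take $f=A^*\psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
\emph{The local limit.} We first show that the neighborhoods of radius $t$ of two independent uniform vertices converge in law to those of two independent trees. Fix a pair of finite rooted hypertrees of depth at most $t$. Since $n^Nr^{2q}=1$, the expected number of copies at the two roots, as a measure on the marks, converges to the product of the intensities $\lambda_\tau$ along the edges, with the usual symmetry factor. A copy is the whole neighborhood if no further edge meets the set $I$ of its vertices of depth less than $t$. Condition on a copy, and let $j$ be the number of vertices which a further edge has in it.

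For $2\leq j\leq N$ the expected number of such edges is $O((nr^d)^{k-j})$, and $nr^d=n^{-1/(N-1)}\to0$.

For $j=k$ it suffices to see that, in the limit forest, $k$ vertices which do not form an edge are a.s.\ not on a line. Generate the forest edge by edge; distinct vertices a.s.\ have distinct types. Let $e$ be the edge which creates the last of the $k$ vertices. If two of them lie in $e$, the random line of $e$ would have to pass through an older vertex outside $e$. Otherwise, a new vertex would have to fall on a line determined by older ones. Both events have probability zero.

For $j=1$, embed the rest of the sample w.h.p.\ in Poisson processes of intensities $(n+n^{2/3})\rho_i$. For $v\in I$, condition on all layers except one which does not contain $v$. Jensen's inequality shows that there is no such edge at $v$ with probability at least $\exp(-\text{expected number})$. These events are decreasing, hence positively correlated by the Harris inequality \cite{LP}. Their intersection has probability at least $\exp(-\sum_{v\in I}\lambda_{\tau_v}(c\leq k/\eta))-o(1)$.

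The law of the two neighborhoods is thus asymptotically bounded below by the claimed limit. The latter has total mass one, so there is convergence. The count for $2\leq j\leq N$ also bounds the second moment of the degree. The law of large numbers follows for functions $\Phi$ which do not involve $u$.

\emph{The solutions.} Put $d_v=1+\deg v$ and $F(u)_v=(\ell_vu_v+\sum_{e\ni v}X_e(u)-1)/d_v$. For the norm $\|a\|^2=\sum_vd_va_v^2$, on any locally finite hypergraph with edges of size $k$,
\begin{equation}\label{eq:monotone}
\langle F(u+a)-F(u),a\rangle\geq\frac{\eta}{R+1}\|a\|^2,\qquad\|F(u+a)-F(u)\|\leq\Big(\eta+\frac k\eta\Big)\|a\|.
\end{equation}
The first bound holds because $X_e$ is non-decreasing in $u(e)$, and the second follows from the Cauchy--Schwarz inequality. By \eqref{eq:mecke}, both also hold for functions of the rooted tree, with the norm $\EV[d_oa_o^2]$. So $u\mapsto u-\vartheta F(u)$ is a contraction for small $\vartheta$, with a ratio independent of the graph. This gives existence and uniqueness. The iterates $u^t$ started from $0$ are continuous functions of neighborhoods of bounded radius. They converge geometrically, on the tree and in the norm $n^{-1/2}\|\cdot\|$ on $G_n$, uniformly in $n$. The law of large numbers therefore extends to the marked graphs.
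\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mess}]
Let $u[\cT]$ denote the solution on a tree $\cT$, and $\ell^2$ the space with the norm used in \eqref{eq:monotone}. Given its type, $\cT_v$ is a vertex-rooted tree, so $u[\cT_v]$ is defined. The iterates converge a.s.\ at every vertex. On $\cT_v$, the iterates of $\cT$ and of $\cT_v$ obey the same recursion except at $v$, where the discrepancy is bounded in $t$. By contraction their difference stays bounded in $\ell^2$, and Fatou's lemma gives
\begin{equation}\label{eq:l2}
u[\cT]|_{\cT_v}-u[\cT_v]\in\ell^2.
\end{equation}

Modify \eqref{eq:kkt} on $\cT_v$ at $v$ only, replacing $1$ by $1-y$ and raising the degree by one. By \eqref{eq:monotone}, this system has a unique solution in $u[\cT_v]+\ell^2$, and its value $U_v(y)$ at $v$ is Lipschitz and non-increasing in $y$. Let $v'$ be a child of $v$ through $e$. By \eqref{eq:l2}, the restriction of this solution to $\cT_{v'}$ lies in $u[\cT_{v'}]+\ell^2$, so its value at $v'$ is $U_{v'}(X_e)$. Hence $X_e=y_e(U_v(y))$, which gives \eqref{eq:rec}. The same restriction argument, applied to $u[\cT]$, gives (ii) and the first part of (iii). The bound on $U_o(0)$ is proved like that on $u$. If $\deg o\leq R-1$, raising the degree does not change $\ell_o$.
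\end{proof}

Proposition \ref{prop:abs} is proved by passing the remainder to smaller and smaller batches of fresh points, in the spirit of iterative absorption \cite{GKLO}. One step is as follows.

\begin{lemma}\label{lem:cover}
There are $\beta,\varepsilon_0>0$ with the following property. Let $\sigma_i$ be finitely supported measures on $K_i$ of common mass at most $\beta m$, which give mass at most $\Theta$ to every ball of radius $s$. Add to each layer $m$ independent points of unit mass, with density $\rho_i'$ on $K_i$. Suppose that $H=m^Ns^{2q}\in[1,m]$, and that $s$, $|\df\sigma|/m$ and $\|\rho'-\rho\|_\infty$ are at most $\varepsilon_0$. Then, given an ordering of the atoms of $\sigma$, there is a partial plan carried by $\{\cC\leq s^2\}$ such that
\begin{enumerate}[label=(\roman*)]
\item its remainder has mass at most $\beta m/3$, with probability at least $1-C_\Theta H^{-1/2}$;
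\item for each initial segment of the ordering, the expected fraction of its mass left unused is at most $C_\Theta H^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The mean plan.} Let $\omega_s$ be $s^{-2q}$ times the indicator of $\{\bx\in\prod_jK_j:\cC(\bx)\leq s^2\}$. Two components of such a tuple determine the others up to $Cs$. So the marginal of $\omega_s$ on $j\geq2$ layers is at most $Cs^{-(j-2)d}$. By Definition \ref{def:beam}(i), its one-layer marginals $a_i$ are bounded above and below on $K_i$ for small $s$. Let $\omega_s^{ij}$ be the two-layer marginals and
\[ b_j(y)=\frac1m\sum_{i\neq j}\int\frac{\omega_s^{ij}(x,y)}{a_i(x)}\,\sigma_i(\De x),\qquad0\leq b_j\leq C\beta. \]
The measures $\sigma+mb$ are the marginals of a plan carried by $\{\cC\leq s^2\}$. Hence $|\df b|\leq C\varepsilon_0$.

Write $A^s\phi$ for the marginals of $\phi\,\omega_s$. For continuous $\phi$ they tend to $A\phi$ in $L^1$ as $s\to0$. We claim that, for $\beta$ and then $\varepsilon_0$ small, there is a continuous $\phi$ with
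\begin{equation}\label{eq:phi}
0\leq\phi\leq2\max f_0,\qquad\sum_j\|b_j+A_j^s\phi-\rho_j'\|_1\leq\beta/9.
\end{equation}
Otherwise take counterexamples with $\varepsilon_0\to0$. The functions $\omega_s^{ij}(x,\cdot)$ are bounded, and by the Brunn--Minkowski inequality their level sets are convex subsets of $K_j$. They are therefore bounded in $BV$. So $b$ converges in $L^1$ along a subsequence, and the limit has zero defect. By Lemma \ref{lem:fred} it equals $Af$, with $\|f\|_\infty\leq C\beta\leq\min f_0$. A continuous approximation of $f_0-f$ then satisfies \eqref{eq:phi} eventually, a contradiction.

\emph{The weights.} To a tuple made of an atom $x$ in layer $i$, of mass $\sigma_x$, and of $N$ fresh points, and to a tuple of $k$ fresh points, we propose respectively the weights
\[ \frac{\sigma_x\,\omega_s(\bx)}{a_i(x)\prod_{j\neq i}m\rho_j'(x_j)},\qquad\frac{m\,\phi(\bx)\,\omega_s(\bx)}{\prod_jm\rho_j'(x_j)}. \]
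The \emph{load} of a point is the total proposed weight of the tuples which contain it. An atom has mean load $\sigma_x$. A fresh point at $y$ in layer $j$ has conditional mean load $(b_j+A^s_j\phi)(y)/\rho'_j(y)$, and for small $\beta$ the tuples with an atom contribute at most $1/2$ to it.

Only pairs of tuples which share a second point contribute to the variance of a load. By the marginal bounds, the mean weight of the tuples through two or more prescribed fresh points is at most $C_\Theta$ times
\[ \max_{1\leq j\leq N}m^{-j}s^{-(j-1)d}=\max(1/m,1/H)=1/H. \]
Here we used that two points locate an atom up to $Cs$. Through an atom and prescribed fresh points the mean weight is at most $C\sigma_x/H$. So the load of an atom has variance at most $C\sigma_x^2/H$. The load of a fresh point, or its part due to any set of atoms, has conditional variance at most $C_\Theta/H$ times its conditional mean.

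\emph{Trimming.} Go through the tuples in the order of their atoms, the wholly fresh ones last. Give each the largest weight, not above the proposed one, which the remaining masses allow. A tuple which loses weight contains a saturated point. So the total loss on an initial segment of tuples is at most $\sum_v(\text{load}_v-\text{mass}_v)_+$, where loads are computed for that segment alone.

For (ii), the unused mass of the segment is therefore at most the sum of $|\text{load}_x-\sigma_x|$ over its atoms and of $(\text{load}_y-1)_+$ over fresh points. The last term is at most the squared deviation of the load from its conditional mean, since that mean is at most $1/2$. The variance bounds give (ii).

For (i), the remainder has mass at most $\sum_v|\text{load}_v-\text{mass}_v|$. The deviations of the loads from their conditional means contribute at most $C_\Theta mH^{-1/2}$ in expectation. What is left is a sum of $km$ bounded independent variables, with mean at most $\beta m/9$ by \eqref{eq:phi}. The inequalities of Markov and Chebyshev give (i).
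\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:abs}]
Let $\gamma=(1-N/q)/2\in(0,1/2)$, so that $nr^2=n^{2\gamma}$. Batch $l\geq1$ has $m_l=\lfloor2^{-l}\delta n\rfloor$ points per layer, for as long as $m_l\geq n^\gamma$. Batch $0$ consists of the other $n_0=(1-\delta)n+O(n^\gamma)$ points. For a large constant $H$, define $s_l$ by $m_l^Ns_l^{2q}=Hl^4$. The $s_l$ increase with $l$ and tend to zero uniformly. Start from $\sigma^1=\sigma$. At step $l$, apply Lemma \ref{lem:cover} to $\sigma^l$, with its atoms ordered by batch, and to a slightly displaced batch $l$. Call the remainder $\sigma^{l+1}$. We stop if a hypothesis of the lemma, or one of the bounds below, fails.

\emph{Mass.} By (i), $|\sigma^{l+1}|\leq\beta m_{l+1}$ at all steps, except with probability $C_\Theta H^{-1/2}\sum_ll^{-2}$.

\emph{Defect.} Fix non-zero $\chi_i\geq0$ in $C_c^\infty(\inte K_i)$. The form $\sum_i\int\chi_i\langle\nabla\psi_i,\nabla\psi'_i\rangle\,\De\rho_i$ is positive definite on $\cN$ modulo constants, and $\df\sigma^l$ vanishes on constants. Let $\psi$ represent $-\df\sigma^l/m_l$ for this form, and move the points of batch $l$ by $x\mapsto x+\chi_i(x)\nabla\psi_i(x)$. With $a_l=|\df\sigma^l|/m_l$, the displacement is $O(a_l)$, and the new densities tend to $\rho_i$ uniformly as $a_l\to0$.

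The displaced batch has mean defect $-\df\sigma^l+O(m_la_l^2)$. The fluctuation is at most $m_ls_l$, except with probability $C/(m_ls_l^2)\leq Cn^{-2\gamma^2}$. The marginals of the partial plan have defect $O(m_ls_l)$. Thus $a_{l+1}\leq C(a_l^2+s_l)$. Since $a_1\leq s_1$ w.h.p., induction gives $a_l\leq Cs_l$.

\emph{Clustering.} Let $J=\lfloor\gamma\log_2n/(4N)\rfloor$. The batches of index at least $l-J$ contain at most $C2^Jm_l/\delta$ points, and $m_ls_l^d=(Hl^4/m_l)^{1/(N-1)}\leq n^{-\gamma/N}$. So a ball of radius $Cs_l$ contains on average at most $n^{-\gamma/(2N)}$ of their original positions. Take a union bound over $O(n^2)$ balls and over $l$. W.h.p.\ no ball of radius $s_l$ contains more than $\Theta_0=\lceil6N/\gamma\rceil$ of these points, even after displacement.

The older batches have gone through $J$ further steps. By (ii), their expected mass in $\sigma^l$, on the event that we have not stopped, is at most $kn(C_\Theta H^{-1/2})^J$. With $\Theta=\Theta_0+1$ and $H$ large this is at most $1/n$. Hence w.h.p.\ this mass is at most $1$ at every step, and the bound $\Theta$ holds.

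For $H=H(\varepsilon)$ large, the construction thus succeeds with probability at least $1-\varepsilon-o(1)$. Couple the last remainder arbitrarily, at cost $O(n^\gamma)=o(nr^2)$, and undo the displacements. Since $\sqrt{\cC}$ is a seminorm, the added cost is at most
\[ C\sum_lm_ls_l^2+O(n^\gamma)\leq CH^{1/q}(\delta n)^{1-N/q}. \qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Fix a sequence along which $\eta+\|h\|_\infty\to0$. Primes distinguish the two solutions, and every statement below also holds with their roles exchanged. We use two probability spaces: a vertex of type $\tau\sim\nu/k$ with its tree, and a line $z\sim g/\int g$ with $k$ independent trees, indexed by $j$. The density of $z_j$ is comparable to $\rho_j$, so we can pass from one space to the other.

A sequence of events is \emph{frequent} if its probabilities do not tend to $0$. A sequence of variables $Z$ is \emph{tight} if $\limsup\mathbb P(|Z|>B)\to0$ as $B\to\infty$. A conditional probability is \emph{substantial} if its reciprocal is tight. A frequent event remains frequent if we add a conditionally independent requirement of substantial probability, or a sufficiently large bound on a tight variable.

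\smallskip
\emph{Step 1: few edges are used.} We claim that
\begin{equation}\label{eq:foster}
\EE\mathbf 1_{X>0}\leq C.
\end{equation}
The computation is a version of Foster's identity for electrical networks \cite{Foster}. At a root edge the messages do not depend on $c$, and on $\{X>0\}$ the map $c\mapsto X$ is bi-Lipschitz. So a.s.\ on $\{X>0\}$ the derivatives $R_{v,e}=-\partial_yU_v(X_e)$ exist, and a.s.\ on $\{X=0\}$ we have $u(e)<c+h$. On $\{X>0\}$, implicit differentiation gives
\[ 1=-\eta\,\partial_cX+\sum_{v\in e}\frac{R_{v,e}}{\eta+\sum_{v'\in e}R_{v',e}}. \]
At a root vertex put $g_e=\partial_uy_e(u_o)$. This is $(\eta+\sum_{v\neq o}R_{v,e})^{-1}$ if $X_e>0$, and $0$ otherwise. By \eqref{eq:rec}, $1/R_{o,e}=\ell_o+\sum_{e'\neq e}g_{e'}$. The term $v=o$ above is therefore $g_e/(\ell_o+\sum_{e'\ni o}g_{e'})$, and these terms add up to at most $1$. By \eqref{eq:mecke}, $\EE\mathbf 1_{X>0}\leq k+\eta\,\EE[-\partial_cX]$. Finally,
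\[ \int(-\partial_cX)\,qc^{q-1}\De c=q(q-1)\int Xc^{q-2}\De c\leq C+C\int X\,qc^{q-1}\De c, \]
and \eqref{eq:apriori} gives \eqref{eq:foster}.

\smallskip
\emph{Step 2: tightness.} Let $\xi=U(0)$ and $\bar\xi=\E[\xi\,|\,\tau]$. By \eqref{eq:value}, $\EV u_o\geq0$. Lemma \ref{lem:mess}(iii), \eqref{eq:R} and \eqref{eq:apriori} then give $\int\bar\xi\,\De\nu\geq-C$ and $\eta\int\bar\xi^2\,\De\nu\leq C$. In particular $\eta\bar\xi\to0$ in probability. Since $\ell=\eta$ w.h.p., the term $\ell u$ in \eqref{eq:rec} is negligible whenever $u-\bar\xi$ is tight.

By \eqref{eq:foster} and Lemma \ref{lem:mess}(ii), $\E(\sum_j\xi_j)_+^q\leq C$. On the other hand $\int f_0\sum_j\bar\xi_j\,\De z=\int\bar\xi\,\De\nu\geq-C$, and $f_0$ is comparable to $g$. Hence $\E|\sum_j\xi_j|\leq C$. The $\xi_j$ are independent given $z$, so Jensen's inequality yields, for each $i$ and $s\geq0$,
\begin{equation}\label{eq:tight}
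\E\Big|\sum_j\bar\xi_j\Big|+\E|\xi_i-\bar\xi_i|\leq C,\qquad\E\Big(s+\bar\xi_i+\sum_{j\neq i}\xi_j\Big)_+^q\leq C(1+s)^q.
\end{equation}

We deduce that $U(y)-\bar\xi$ is tight for each fixed $y\in[0,1)$. The upper bound follows from $U(y)\leq\xi$. For the lower bound, evaluate \eqref{eq:rec} at $u=\bar\xi-B$. When $u\leq u_o$, the edges with $c_e>B_1$ contribute at most $\sum_{c_e>B_1}X_e$, whose mean is at most $C/B_1$. By \eqref{eq:tight}, the expected number of edges with $c_e\leq B_1$ and $y_e(u)>0$ is at most $CB_1^q/B$. Taking $B_1$ and then $B$ large, we get $U^{-1}(\bar\xi-B)\geq y$ with probability close to one.

By the second bound in \eqref{eq:tight}, the intensity of child edges with $T_e(0)\leq\bar\xi+s$ or $T'_e(0)\leq\bar\xi'+s$ is tight, for any tight $s=s(\tau)$. The child edges, with their subtrees, form a Poisson process. This gives the following \emph{isolation principle}. Let $\mathcal A_\tau$ be a set of child edges of bounded cost, and let $\kappa(\tau)\geq1$ be a tight integer. On a set of types where the intensity of $\mathcal A_\tau$ has tight reciprocal, the following event has substantial probability given $\tau$: exactly $\kappa$ child edges lie in $\mathcal A_\tau$, and all others satisfy $y_e(\bar\xi+s)=y'_e(\bar\xi'+s)=0$.

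\smallskip
\emph{Step 3: flat vertices.} Fix $\delta\in(0,1/2)$. We claim that there are $p(\tau),p'(\tau)$, with $p-\bar\xi$ and $p'-\bar\xi'$ tight, such that for each fixed $L\geq0$ the event
\[ |U(y)-p-L|\leq\delta\quad\text{and}\quad|U'(y)-p'-L|\leq\delta\qquad\text{for all }y\in[0,1-\delta] \]
has substantial probability given $\tau$. We then call the vertex \emph{$L$-flat}.

The child edges with $c\leq1$ have intensity bounded above and below. By Step 2 there is a tight $B(\tau)$ such that, for half of this intensity, $|T_e-\bar\xi|\leq B$ and $|T'_e-\bar\xi'|\leq B$ on $[0,1/2]$. Put $b_l=\frac12(\delta/8)^l$. For each such edge there is $l\leq8B/\delta+1$ for which $T_e$ and $T_e'$ both increase by at most $\delta/2$ on $[b_{l+1},b_l]$. By the pigeonhole principle we can choose $l,p,p'$, depending only on $\tau$, so that the edges with
\[ |T_e-p|\leq\delta\quad\text{and}\quad|T'_e-p'|\leq\delta\qquad\text{on }[b_{l+1},b_l] \]
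have an intensity with tight reciprocal. Raising their costs by $L$ raises $T_e$ and $T'_e$ by $L$. It does not lower the intensity, since $qc^{q-1}$ is increasing. Isolate $\kappa=\lceil2/b_l\rceil$ of these shifted edges. At $u=p+L+\delta$ the sum in \eqref{eq:rec} is at least $2$. At $u=p+L-\delta$ it is at most $\kappa b_{l+1}<\delta/2$. The same holds with primes, which proves the claim.

Set $V=U-p$ and $V'=U'-p'$. The sums $P=\sum_jp_j$ and $P'=\sum_jp'_j$ are tight by \eqref{eq:tight}. Let $E\subset D$ have positive measure. Making all $k$ vertices $L$-flat with $L$ large, we see that $\{z\in E,\ \sum_jU_j(1/2)\geq3\}$ has probability bounded away from zero. On this event $X\geq1/2$ for $c\leq1$. Thus $\liminf\EE[X\mathbf 1_{z\in E}]>0$, which is the positivity of $f^*$ in Theorem \ref{thm:tree}.

\smallskip
\emph{Step 4: complementary slackness.} Let $\varsigma=(c+h-u(e))_+$ be the slack of one solution and $\varsigma'$ that of the other, each for its own cost. We have $X\varsigma=X'\varsigma'=0$. By \eqref{eq:kkt} and \eqref{eq:mecke},
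\begin{align*}
\EE[X\varsigma'+X'\varsigma]&=\EE[(X-X')(\varsigma'-\varsigma)]\\
&\leq\|h\|_\infty\EE|X-X'|-\eta\,\EE(X-X')^2-\EV[\ell_o(u_o-u'_o)^2].
\end{align*}
So the left side tends to $0$. It follows that, for fixed $b,\gamma>0$,
\begin{equation}\label{eq:forbid}
\Big\{\sum_jU_j(b)\geq\gamma+\Big(\sum_jU'_j(0)\Big)_+\Big\}\quad\text{is not frequent.}
\end{equation}
Indeed, on this event all costs with $\sum_jU_j(b)-c\in[\gamma/3,2\gamma/3]$ eventually give $X\geq b$ and $\varsigma'\geq\gamma/3$, and these costs have measure at least $(\gamma/3)^q$.

Making all $k$ vertices $L$-flat with $L$ large, and taking $b=1/2$ and $\gamma=\delta$ in \eqref{eq:forbid}, we obtain
\begin{equation}\label{eq:gauge}
|P-P'|\leq(2k+1)\delta\quad\text{w.h.p.}
\end{equation}

\smallskip
\emph{Step 5: gaps propagate.} For $a<b$, say that there is a \emph{gap} $(a,b,\gamma)$ if the event $V(b)\geq V'(a)+\gamma$, or the event with the roles exchanged, is frequent at a vertex. We claim that, if $0<a<b\leq1-\delta$ and $\kappa\in\{1,2\}$, and if $\delta$ is small compared with $b-a$ and $\gamma$, then a gap $(a,b,\gamma)$ implies a gap
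\begin{equation}\label{eq:tent}
(1-\kappa b+\delta,\ 1-\kappa a-\delta,\ \gamma-C\delta),
\end{equation}
where $C$ depends only on $k$.

Consider a child edge with $c\leq1$, one of whose new vertices satisfies $V(b)\geq V'(a)+\gamma$, while the others are $0$-flat. This is frequent. Let $p,p'$ refer to the type of the parent. By \eqref{eq:gauge},
\[ T'_e(a)-p'\geq T_e(b)-p+\gamma-C\delta, \]
and $T_e(b)-p$ is tight. So, with $\gamma_1=\gamma-C\delta$, there is a fixed $s\in\delta\mathbb Z$ such that the edges with
\[ T_e(b)\leq p+s,\qquad T'_e(a)\geq p'+s+\gamma_1 \]
have intensity bounded below on a frequent set of types. Isolate $\kappa$ of them. By \eqref{eq:rec},
\[ U^{-1}(p+s)\leq1-\kappa b+\delta,\qquad(U')^{-1}(p'+s+\gamma_1)\geq1-\kappa a-\delta. \]
Hence $V'(1-\kappa a-\delta)\geq V(1-\kappa b+\delta)+\gamma_1$, which is \eqref{eq:tent}.

\smallskip
\emph{Step 6: conclusion.} Suppose that $\EE|X-X'|$ does not tend to $0$. By \eqref{eq:apriori} we may restrict to bounded costs. Up to exchanging roles, there are then $0<a<b<1$ such that $\{X'<a,\ X\geq b\}$ is frequent. On this event $\sum_jU'_j(a)-o(1)\leq c\leq\sum_jU_j(b)$. The cost is independent of the messages and has a bounded density. So, for some $\gamma>0$, the event $\sum_j(U_j(b)-U'_j(a))\geq2k\gamma$ is frequent. The numbers $a,b,\gamma$ do not depend on $\delta$. By \eqref{eq:gauge}, there is a gap $(a,b,\gamma)$ for every small $\delta$.

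Choose a dyadic rational $y_0\in(a,b)$. Put $y_{l+1}=1-y_l$ if $y_l>1/2$, and $y_{l+1}=1-2y_l$ otherwise. The second map halves the denominator, so the sequence stays in $(0,1)$ until it reaches $y_J=0$. A gap persists when its interval is shrunk. Shrink $(a,b)$ around $y_0$ so that its first $J-1$ images under these maps have closures in $(0,1)$ and the last has length less than $1/2$. Now fix $\delta$ small and apply Step 5 $J$ times. We obtain a gap $(a_*,b_*,\gamma/2)$ with $a_*<0<b_*<1/2$.

Up to exchanging roles, $V(b_*)\geq V'(0)+\gamma/2$ is therefore frequent at a vertex. Place this vertex in a root edge whose other vertices are $L$-flat. By \eqref{eq:gauge}, $\sum_jU_j(b_*)\geq\sum_jU'_j(0)+\gamma/4$. By tightness we may also require $\sum_jU'_j(0)\geq0$, if $L$ is large. This contradicts \eqref{eq:forbid}.
\end{proof}

\section{The low-dimensional case}\label{sec:low}
The defect of a sample has size $n^{-1/2}$, which is negligible compared with $r$ under \eqref{eq:dim}. In low dimension it cannot be neglected. The spline then favors the lines which correct the defect most cheaply, and these depend on its random direction.

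Let $\Gamma$ be the inverse, on $M^\perp$, of the matrix of $\cC$. For $\psi\in\cN$ and $z\in M$ we have $\nabla\Psi(z)\in M^\perp$, and we put
\[ B_\pi(\psi,\psi')=\int\langle\nabla\Psi(z),\Gamma\nabla\Psi'(z)\rangle\,\De\pi,\qquad B_\pi(\psi)=B_\pi(\psi,\psi). \]
For $y\in M^\perp$ and any path $X$ we have $\sum_i\langle y_i,X_{t_i}\rangle=\int\langle\ddot X_t,\sum_iy_i(t_i-t)_+\rangle\,\De t$. Duality and two integrations by parts give
\begin{equation}\label{eq:Gamma}
\langle y,\Gamma y\rangle=\int\Big|\sum_iy_i(t_i-t)_+\Big|^2\De t=\frac1{12}\sum_{i,j}\langle y_i,y_j\rangle|t_i-t_j|^3.
\end{equation}

\begin{lemma}\label{lem:max}
Let $d\leq2$ and $\psi\in\cN$. If $B_{\pi_n}(\psi)$ converges in probability to a constant $B^*$ along a subsequence, then $B^*\geq B_f(\psi)$ for every $f\in\cS$ which is continuous and positive on $D$.
\end{lemma}

\begin{proof}
It suffices to show that $B^*\geq B_\chi(\psi)$ for non-zero $\chi\in C_c^\infty(\inte D)$ with $0\leq\chi<f$. For small $\varphi\in\cN$, with sum $\Phi$, push $\chi\,\De z$ forward by $z\mapsto z+\Gamma\nabla\Phi(z)$. The resulting plan has cost $B_\chi(\varphi)$. Its marginals are $A\chi+O(|\varphi|)$ in the uniform norm, and their defect is $B_\chi(\varphi,\cdot)+O(|\varphi|^2)$. The form $B_\chi$ is positive definite modulo constants; let $|\cdot|_*$ be the dual norm.

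Let $\tilde\rho_i$ be probability densities on $K_i$ with small defect and $|\tilde\rho_i/\rho_i-1|\leq\varepsilon$. By the inverse function theorem we can choose $\varphi$ to match their defect exactly. If $\varepsilon$ is small, Lemma \ref{lem:fred} writes the rest of $\tilde\rho$ as the marginals of a positive density on $D$, close to $f-\chi$, which costs nothing. Thus
\begin{equation}\label{eq:cont}
\cE(\tilde\rho)^{1/2}\leq|\df\tilde\rho|_*+C|\df\tilde\rho|_*^2.
\end{equation}

Choose bounded functions $b_i$ with $\int b_i\,\De\rho_i=0$ and $\df(b\rho)=B_\chi(\psi,\cdot)$. Fix $L>0$, and for the moment draw the sample from the densities $\rho_i(1+Ln^{-1/2}b_i)$. Carry the dyadic cubes to $K_i$ by a bi-Lipschitz map. Starting from $K_i$, split a cell as long as all its children $Q$ satisfy $|\mu_i^n(Q)/\rho_i(Q)-1|\leq\varepsilon$. On each final cell let $\tilde\rho_i=\rho_i\,\mu^n_i(Q)/\rho_i(Q)$. For large $n$, Chernoff's bound gives
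\[ \E W_2^2(\tilde\rho_i,\mu_i^n)\leq C\sum_{j\geq0}4^{-j}\exp(-\varepsilon^2n2^{-jd}/C)\leq C_\varepsilon n^{-2/d}\leq C_\varepsilon/n. \]
So, with $C$ independent of $L$, the event
\[ \sqrt n\sum_iW_2(\tilde\rho_i,\mu^n_i)+|\sqrt n\,\df\mu^n-LB_\chi(\psi,\cdot)|_*\leq C \]
has probability at least $1/2$ for large $n$. The likelihood ratio with respect to the true law has second moment bounded in $n$. The event therefore has probability bounded away from zero under the true law too.

Both $\sqrt\cE$ and the defect are Lipschitz for $W_2$. On this event, \eqref{eq:cont} gives $\sqrt{n\cE_n}\leq LB_\chi(\psi)^{1/2}+C$. Expanding $\Psi(z+w)$ in $w$, we also have
\[ LB_\chi(\psi)-C\leq\sqrt n\int\Psi\,\De\pi_n\leq\sqrt{n\cE_n}\,B_{\pi_n}(\psi)^{1/2}+C\sqrt n\,\cE_n. \]
Let $n\to\infty$ along the subsequence, and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
After an affine change of time, $t_i=i-3$. The vector $\alpha=(1,-6,15,-20,15,-6,1)$ annihilates polynomials of degree at most $5$. Hence
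\[ \psi_i(x)=\alpha_i(x^1)^5/5\quad\text{and}\quad\psi'_i(x)=\alpha_it_i(x^1)^4/4 \]
define elements of $\cN$. On their span, $B_\pi$ depends only on moments of $(x^1,v^1)$. For $\pi\in\cS$, these are determined by the laws of $x+tv$ for $t$ in an interval.

Suppose that $\rho^n_t$ has a deterministic limit along a subsequence. Since $\pi_n$ approaches the compact set $\cS$, there is $\pi^*\in\cS$ with $B_{\pi_n}\to B_{\pi^*}$ in probability on this span. Let $f_\pm=f_0\pm\cL\zeta$ be as after \eqref{eq:L}. By Lemma \ref{lem:max}, the forms $B_{\pi^*}-B_{f_\pm}$ are non-negative on the span.

The integrand of $B_\pi(\psi')$ is a form of degree $6$ in $(x^1,v^1)$. It is a combination of the seven powers $(x^1+t_iv^1)^6$, so $B_\pi(\psi')$ is constant on $\cS$. Both non-negative forms thus vanish at $\psi'$, and consequently
\[ B_{f_+}(\psi,\psi')=B_{\pi^*}(\psi,\psi')=B_{f_-}(\psi,\psi'). \]
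By \eqref{eq:Gamma}, and dropping superscripts, this says that $\int W\cL\zeta=0$ for
\[ W(x,v)=\sum_{i,j}\alpha_i\alpha_jt_j|t_i-t_j|^3(x+t_iv)^4(x+t_jv)^3. \]
So the constant $\cL W$ must vanish. Now
\[ \cL=\partial_v^7-14\,\partial_v^5\partial_x^2+49\,\partial_v^3\partial_x^4-36\,\partial_v\partial_x^6, \]
and $W$ has integer coefficients. The first three terms contribute multiples of $7$ to $\cL W$. The coefficient of $x^6v$ in $W$ is
\[ \sum_{i,j}\alpha_i\alpha_j|t_i-t_j|^3(4t_it_j+3t_j^2)=4\cdot576+3\cdot24=2376. \]
Hence $\cL W\equiv-36\cdot6!\cdot2376\not\equiv0\pmod 7$, a contradiction.
\end{proof}

\end{document}
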